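\documentclass[aip,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The shape of the regret distribution in Gaussian multi-armed bandits: Unavoidable modes and the price of unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A path-integral study by Li and Yeung found that the regret of the upper confidence bound (UCB) algorithm has a non-convex stochastic action, which points to a multimodal distribution. We prove that multimodality is a consequence of learning efficiently, and determine what it costs to avoid it. We consider $K$ Gaussian arms with fixed distinct means and a known common variance, as the horizon $T$ grows.
Every policy that attains the Lai--Robbins bound has a regret density with at least two modes, on every instance and for all large $T$. A consistent policy whose regret density is eventually unimodal on every instance must pay at least $3/2$ times the Lai--Robbins constant, and a policy that knows $T$ attains this factor.
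More generally, allowing $T$ to be known, we find the least possible number of modes for every multiple of the Lai--Robbins exploration budget and every instance-independent profile of polynomial tail exponents.
A convex action is far more expensive. It is impossible for a policy with expected regret $o(\sqrt T)$ on all instances, and it is attainable, with $T$ known, at a regret exceeding $\sqrt T$ by an arbitrarily slowly growing factor.
For UCB itself, we compute $K$ peaks of the density and the tail probabilities between them up to a factor $1+o(1)$.
\end{abstract}

\maketitle

\begin{quotation}
A learner who repeatedly chooses among uncertain options usually finds the best one, but occasionally settles on a worse one for good. Such failures can appear as separate peaks in the distribution of the learner's loss. One might hope that a better algorithm would remove them. For Gaussian rewards and long horizons, we show that no algorithm with optimal average performance does so. A peak can only be hidden under additional failures, and an algorithm that can afford to hide all of them must explore fifty percent more than an optimal one.
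\end{quotation}

\section{Introduction}

A clinical trial or an online experiment is often run only once, so the decision-maker faces a single draw from a distribution of outcomes. The mean is a good summary if that distribution is a single bump. It is a poor one if the runs split into distinct groups, some of which have gone entirely wrong.

The multi-armed bandit (MAB) is the basic model in which to study this question. A player pulls one of $K$ arms in each of $T$ rounds, and the regret is the shortfall of the total reward relative to the best arm. Its mean is well understood. Lai and Robbins~\cite{LR} identified the smallest possible coefficient of $\log T$, which is attained by suitably tuned UCB algorithms and by Thompson sampling~\cite{LS}. The typical fluctuations of these algorithms are also known~\cite{FGtyp,HKZ}.

Less is known about the rest of the distribution. Audibert, Munos and Szepesv\'ari~\cite{AMS} gave polynomial tail bounds for a UCB rule and pointed out the possibility of a second mode. Fan and Glynn~\cite{FG} proved that optimal algorithms have heavy tails, obtained the tail exponents of KL-UCB, and established a trade-off between tail exponents and mean regret. They also traced large regret to early underperformance of the best arm. Panda and Agrawal~\cite{PA} extended the tail analysis to nonparametric rewards, and Simchi-Levi, Zheng and Zhu~\cite{SZZ} found the optimal orders in the trade-off between mean regret and light tails. These results bound tail probabilities, mostly on a logarithmic scale. They do not determine whether the density is monotone, since the same tail exponents are compatible with one mode or with many.

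The shape itself was studied by Li and Yeung~\cite{LY}, using a saddle-point approximation to a path integral at small noise. For UCB with three arms and about twenty rounds, they found a stochastic action made of three convex pieces, in agreement with simulations. They stated that $K$ arms give $K$ pieces, and attributed the additional pieces to unlucky initial rewards. Their work leaves open whether these features belong to UCB or to the learning problem, and how much regret one must accept to remove them.

In this study, we answer both questions for Gaussian arms with fixed distinct means and long horizons. Theorem~\ref{thm:modes} determines the least number of modes compatible with a given exploration budget and given tail exponents. Together with Theorems~\ref{thm:price} and~\ref{thm:convex}, it gives the following hierarchy, for unit variance and gaps $\Delta_k$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
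\hline
Required shape of the density & Optimal expected regret\\
\hline
none, or at most two modes & $\sum_{k\ge2}(2/\Delta_k)\log T$\\
unimodal & $\sum_{k\ge2}(3/\Delta_k)\log T$\\
log-concave (convex action) & $T^{1/2+o(1)}$\\
\hline
\end{tabular}
\end{center}
The shape is required on every instance for all large $T$. The first two lower bounds hold on each instance for consistent policies, and the third holds for some instances. The lower bounds allow the policy to know $T$, and our matching policies use this knowledge. Theorem~\ref{thm:ucb} then establishes the $K$ peaks of UCB in the long-time limit, with their exact asymptotic weights and the trajectories that produce them.

\section{The Model}

\subsection{Problem formulation}

Fix $K\ge2$. An \emph{instance} is a vector $\mu\in\mathbb R^K$ with distinct coordinates, and $\mu_*$ is its largest coordinate. In round $t=1,\dots,T$, the player chooses an arm $a^t$ and receives $x^t=\mu_{a^t}+\xi^t$, where the $\xi^t$ are independent standard Gaussians. Any known common variance reduces to this case by scaling. A \emph{policy} specifies a possibly randomized rule for each horizon $T$.

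In the analysis we label the arms so that $\mu_1>\dots>\mu_K$, and put $\Delta_k=\mu_1-\mu_k$. The player does not know this order. Let $n_k$ be the number of pulls of arm $k$. The regret and the pseudo-regret are
\begin{equation}
r=T\mu_*-\sum_{t}x^t=\bar r-\sum_t\xi^t,\qquad \bar r=\sum_k\Delta_kn_k. \label{eq:r}
\end{equation}
Given everything before the last reward, $r$ is Gaussian with unit variance. It therefore has a smooth positive density $f_T$ that vanishes at infinity. A \emph{mode} is a local maximum of $f_T$, and $f_T$ is \emph{unimodal} if it has only one. As in Ref.~\onlinecite{LY}, the \emph{stochastic action} is $-\log f_T$, up to an additive constant.

We write $\varphi$ and $\Psi$ for the standard Gaussian density and upper tail, and $\varphi_T$ for the density of $\mathcal N(0,T)$. Throughout,
\[
\ell=\log T,\qquad w=\ell\sqrt T .
\]
Limits are taken as $T\to\infty$ with the instance fixed. The positive constants $c_0,C$ may depend on the instance and change from line to line. A quantity is \emph{negligible} if it is $O(T^{-A})$ for every $A$.

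\subsection{Exploration budgets and tail exponents}

A policy is \emph{consistent} if $\E r\le T^{o(1)}$ on every instance. Such a policy satisfies $\liminf \E n_k/\ell\ge2/\Delta_k^2$ for all $k\ge2$~\cite{LR,GMS}. For $\kappa\ge1$, we call a policy \emph{$\kappa$-efficient} if, on every instance,
\begin{equation}
\limsup_{T\to\infty}\frac{\E n_k}{\log T}\le\frac{2\kappa}{\Delta_k^2},\qquad k=2,\dots,K .
\end{equation}
The asymptotically optimal policies are exactly the $1$-efficient ones.

A policy has \emph{tail exponents} $\eta=(\eta_2,\dots,\eta_K)$ if, on every instance,
\begin{equation}
\Pb(r>xT)\le T^{-\eta_k+o(1)}\qquad\text{for all }k\ge2\text{ and }x>\Delta_{k-1}. \label{eq:tail}
\end{equation}
Markov's inequality and Eq.~\eqref{eq:r} show that every consistent policy has tail exponents $(1,\dots,1)$. Since the events in Eq.~\eqref{eq:tail} are nested, we may take $\eta$ nondecreasing. Lemma~\ref{lem:image} below shows that $\eta_k\le(k-1)\kappa$ for a $\kappa$-efficient policy. Thus nothing is lost by considering only \emph{admissible} pairs $(\kappa,\eta)$, those with
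\begin{equation}
1\le\eta_2\le\dots\le\eta_K,\qquad \eta_k\le(k-1)\kappa .
\end{equation}

\subsection{UCB algorithm}

UCB first pulls each arm once. After $t\ge K$ pulls in total, it chooses an arm with the largest index
\begin{equation}
B_i^t=\hat\mu_i^t+\frac{b_t}{\sqrt{n_i^t}},\qquad b_t=c\sqrt{\log t}, \label{eq:ucb}
\end{equation}
where $\hat\mu_i^t$ and $n_i^t$ are the current sample mean and count of arm $i$, and $c>0$. This is the zero-temperature limit of the softmax-UCB rule of Ref.~\onlinecite{LY}.

\section{Analysis of the Regret Density}

\subsection{An exact Gaussian-mixture representation}

Call a policy \emph{location-invariant} if, with its internal randomness fixed, adding one constant to all observed rewards leaves its decisions unchanged. UCB, its softmax version and all the policies constructed below have this property. The next lemma is a form of an independence property that Chen and Andrews~\cite{CA} used for inference in batched experiments.

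\begin{lemma}\label{lem:mix}
Under a location-invariant policy, $\sum_t\xi^t$ is independent of the sequence of actions. Hence, for every $T$,
\begin{equation}
f_T(y)=\E\,\varphi_T(y-\bar r). \label{eq:mix}
\end{equation}
\end{lemma}

\begin{proof}
By induction on $t$, adding a constant to all of $\xi^1,\dots,\xi^T$ changes no action. The actions are therefore functions of the internal randomness and of the vector $(\xi^t-T^{-1}\sum_s\xi^s)_t$. Both are independent of $\sum_s\xi^s\sim\mathcal N(0,T)$.
\end{proof}

Equation~\eqref{eq:mix} is a finite sum over count vectors $\boldsymbol n$, and it explains the convex pieces seen in Ref.~\onlinecite{LY}. Restore a noise variance $\sigma^2$, and suppose that $-\sigma^2\log\Pb(\boldsymbol n)\to J(\boldsymbol n)$ as $\sigma\to0$ at fixed $T$. The small-noise rate function is then $\min_{\boldsymbol n}[J(\boldsymbol n)+(y-\sum_k\Delta_kn_k)^2/(2T)]$, a lower envelope of parabolas of equal curvature.

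\subsection{Images of other instances}

Our lower bounds do not assume location invariance. They start from the standard change-of-measure inequality~\cite{GMS}: for any policy, any two mean vectors $\mu,\nu$, and any event $A$ determined by the actions and rewards,
\begin{equation}
\mathcal D:=\frac12\sum_k(\mu_k-\nu_k)^2\,\E_\nu n_k\ \ge\ \Pb_\nu(A)\log\frac1{\Pb_\mu(A)}-\log2 . \label{eq:kl}
\end{equation}
The choice of alternatives below follows Fan and Glynn~\cite{FG}. What matters here is that the whole central peak of the regret under $\nu$ reappears under $\mu$, displaced and attenuated but \emph{still narrow}.

\begin{lemma}\label{lem:image}
For a consistent policy and any instances $\mu,\nu$,
\begin{equation}
\Pb_\mu\big(|r-(\mu_*-\nu_*)T|\le w\big)\ge\exp\big[-(1+o(1))(\mathcal D+\log2)\big]. \label{eq:image}
\end{equation}
For a $\kappa$-efficient policy and $k=1,\dots,K$,
\begin{equation}
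\Pb_\mu\big(|r-\Delta_kT|\le w\big)\ge T^{-(k-1)\kappa-o(1)}. \label{eq:image2}
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\{|\sum_tx^t-T\nu_*|\le w\}$. Under $\nu$ this is the event $|r|\le w$, whose probability tends to one by consistency and Eq.~\eqref{eq:r}. Under $\mu$ it is the event in Eq.~\eqref{eq:image}. Now apply Eq.~\eqref{eq:kl}.

For Eq.~\eqref{eq:image2}, obtain $\nu$ by lowering $\mu_1,\dots,\mu_{k-1}$ by a large constant $d$. Then $\nu_*=\mu_k$, and each lowered arm has gap at least $d-\Delta_k$ in $\nu$. Hence $\mathcal D\le(1+o(1))(k-1)\kappa\ell\,d^2/(d-\Delta_k)^2$. Let $T\to\infty$ and then $d\to\infty$.
\end{proof}

\section{Results}

\subsection{The number of modes}

The $k$th image has mass at least about $T^{-(k-1)\kappa}$ and width about $\sqrt T$. The surrounding background has mass at most about $T^{-\eta_k}$, spread over a length of order $T$. Comparing their heights suggests the definitions
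\begin{equation}
\gamma_k=\eta_k-(k-1)\kappa+\tfrac12,\qquad F=\{k\in\{1,\dots,K\}:\gamma_k>0\},
\end{equation}
where $\eta_1=0$, so that $1\in F$. Our main theorem says that this comparison is exact.

\begin{theorem}\label{thm:modes}
Let $(\kappa,\eta)$ be admissible.

(a) Take any $\kappa$-efficient policy with tail exponents $\eta$, and any instance. For all large $T$ and each $k\in F$, the density $f_T$ has a mode at $\Delta_kT+o(T)$. If $k\ge2$, this mode is higher by a factor of at least $T^{\gamma_k-o(1)}$ than the density at some point between it and $\Delta_{k-1}T$.

(b) There is a $\kappa$-efficient policy with tail exponents $\eta$, which uses the horizon, such that on every instance $f_T$ has exactly $|F|$ modes for all large $T$.
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $k\in F$. By Eq.~\eqref{eq:image2}, some point within $w$ of $\Delta_kT$ has density at least $T^{-(k-1)\kappa-1/2-o(1)}$.

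Put $s=T^{1-\gamma_k/2}$. Since $0<\gamma_k\le1/2$, we have $w\ll s\ll T$. Each of the two intervals $\Delta_kT\pm[s,2s]$ has probability at most $T^{-\eta_k+o(1)}$, by Eq.~\eqref{eq:tail} for $k\ge2$ and trivially for $k=1$. Each therefore contains a point with density at most
\[
T^{-\eta_k+o(1)}/s=T^{-(k-1)\kappa-1/2-\gamma_k/2+o(1)} .
\]
The maximum of $f_T$ between these two points is attained in the interior, so it is a mode.

For $k\ge2$, the middle third of $[\Delta_{k-1}T,\Delta_kT]$ contains a point with density at most $T^{-\eta_k-1+o(1)}$. This gives the stated ratio.
\end{proof}

Part (b) is proved in Appendix~\ref{app:construction}. The policy runs UCB briefly and then commits to one arm. With small probability, it instead plays an inferior arm for a random duration, which lays a decreasing ramp over every peak that can be hidden.

At one extreme, a policy with the best possible tails, $\eta_k=(k-1)\kappa$, has at least $K$ modes, whatever its exploration budget. At the other, a $\kappa$-efficient policy that is always eventually unimodal cannot have $\eta_2>\kappa-1/2$, although $\eta_2=\kappa$ is attainable. Unimodality is thus bought by failing more often, by a factor of about $\sqrt T$.

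\subsection{The price of unimodality}

Those additional failures must fit within a logarithmic expected regret. This requirement produces a new constant.

\begin{theorem}\label{thm:price}
(a) Every $\kappa$-efficient policy with $\kappa<3/2$, and in particular every asymptotically optimal policy, has at least two modes on every instance for all large $T$. Some asymptotically optimal policy that uses the horizon has exactly two.

(b) Suppose that a policy is consistent and that, on every instance, $f_T$ is unimodal for all large $T$. Then, on every instance,
\begin{equation}
\liminf_{T\to\infty}\frac{\E n_k}{\log T}\ge\frac3{\Delta_k^2},\qquad k=2,\dots,K. \label{eq:price}
\end{equation}

(c) Some policy that uses the horizon satisfies the hypotheses of (b) and has $\E n_k/\log T\to3/\Delta_k^2$ for all $k\ge2$ on every instance.
\end{theorem}

\begin{proof}
For $\eta=(1,\dots,1)$, we have $F=\{1,2\}$ if $1\le\kappa<3/2$, and $F=\{1\}$ if $\kappa=3/2$. Thus (a) follows from Theorem~\ref{thm:modes}, and (c) follows from Theorem~\ref{thm:modes} and (b).

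To prove (b), fix an instance $\nu$ and an arm $k$ with gap $\Delta>0$. Obtain $\mu$ by raising the mean of this arm to $\nu_*+\epsilon$. Under $\mu$, consistency gives a point of $[-w,w]$ with density at least $1/(4w)$. It also gives $\Pb_\mu(r>\epsilon T/3)\le T^{-1+o(1)}$, so some $y\in[\epsilon T/3,2\epsilon T/3]$ has $f_T(y)\le T^{-2+o(1)}$.

There is consequently a mode to the left of $y$. Unimodality then forces $f_T\le f_T(y)$ to the right of $y$, so
\[
\Pb_\mu(|r-\epsilon T|\le w)\le2wT^{-2+o(1)}=T^{-3/2+o(1)} .
\]
Equation~\eqref{eq:image} now gives $\frac12(\Delta+\epsilon)^2\,\E_\nu n_k\ge(\frac32-o(1))\ell$. Let $\epsilon\to0$.
\end{proof}

The proof of (b) is not specific to Gaussian rewards. Consider any class of reward laws with finite variances and continuous densities vanishing at infinity, such as finite Gaussian mixtures. Chebyshev's inequality controls the noise, and $\mathcal D$ becomes $\E_\nu n_k\,\mathrm{KL}(\nu_k\|\nu')$, where $\nu'$ is any law in the class with mean above $\nu_*$. The conclusion is $\liminf\E_\nu n_k/\ell\ge3/(2\,\mathrm{KL}(\nu_k\|\nu'))$. We prove attainability only in the Gaussian case.

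\subsection{The stochastic action}

Li and Yeung observed that the action is not convex. Convexity of the action means log-concavity of $f_T$. This is stronger than unimodality, and it has a much higher price.

\begin{theorem}\label{thm:convex}
(a) Let $\mu$ be an instance and $T\ge36/\Delta_2^2$. Obtain $\nu$ by lowering $\mu_1$ by any $d\in[2\Delta_2,3\Delta_2]$. For any policy whose action under $\mu$ is convex,
\[
\max(\E_\mu r,\ \E_\nu r)\ge\sqrt T/10 .
\]
In particular, a policy with $\E r=o(\sqrt T)$ on every instance has a non-convex action on every instance for all large $T$.

(b) For every sequence $\omega_T\to\infty$, there is a policy that uses the horizon such that, on every instance, $\E r=O(\omega_T\sqrt T)$ and the action is strictly convex on $\mathbb R$ for all large $T$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Part (a) holds because log-concavity forces a light tail, which conflicts with small mean regret as in Refs.~\onlinecite{FG,SZZ}.

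\subsection{Dominant trajectories of UCB}

For UCB the peaks can be computed explicitly. Put $\kappa=c^2/2$, which may now be any positive number. Let $A_1=1$ and
\begin{equation}
A_k=\prod_{i<k}\Psi(b_T+\mu_i-\mu_k)\sim T^{-(k-1)\kappa}\prod_{i<k}\frac{e^{-(\mu_i-\mu_k)b_T-(\mu_i-\mu_k)^2/2}}{\sqrt{2\pi}\,b_T}.
\end{equation}

\begin{theorem}\label{thm:ucb}
Run UCB with any $c>0$ on any instance.

(a) For $k=1,\dots,K$, uniformly over bounded $z$,
\[
f_T(\Delta_kT+z\sqrt T)=\frac{A_k}{\sqrt T}\big(\varphi(z)+o(1)\big).
\]
In particular, there is a mode at $\Delta_kT+o(\sqrt T)$ for each $k$.

(b) For $k\ge2$ and $\Delta_{k-1}<x<\Delta_k$,
\[
\Pb(r>xT)\sim\frac{A_k}{k-1}\sum_{i<k}\Big(\frac{\Delta_k-\Delta_i}{x-\Delta_i}\Big)^{(k-1)\kappa}.
\]

(c) Conditional on the event in (b), with probability tending to one, the first rewards of arms $1,\dots,k-1$ all equal $\mu_k-b_T+o(1)$, and at most one of these arms is ever pulled again.
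\end{theorem}

The proof is in Appendix~\ref{app:ucb}. It confirms, for long horizons, the mechanism proposed in Ref.~\onlinecite{LY}. One very poor reward locks out each of the $k-1$ best arms. If none returns, the run ends in the $k$th peak. Otherwise, the first arm to return is asymptotically uniform among them, and it keeps the others out. The sum in (b) records which arm this is. The logarithmic asymptotics of Ref.~\onlinecite{FG} identify the power of $T$, but not the factors $e^{-(\mu_i-\mu_k)b_T}$, the dependence on $x$, or the peaks.

\section{Conclusion}

We have shown that, for Gaussian arms and long horizons, the multimodality found for UCB belongs to the learning problem itself. An efficient policy has a narrow regret peak on every instance, and each such peak leaves an image on the other instances. Whether the $k$th image must be visible is decided by the single inequality $\eta_k>(k-1)\kappa-1/2$. Hiding all the images costs a factor $3/2$ in expected regret, and making the action convex costs a regret of order $T^{1/2+o(1)}$.

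Apart from Lemma~\ref{lem:mix} and Theorem~\ref{thm:convex}(a), our results are asymptotic at fixed noise. They do not count the convex pieces at the short horizons simulated in Ref.~\onlinecite{LY}. We have also not shown that the factor $3/2$ is attainable without knowing $T$, or that UCB has no local maxima besides its $K$ peaks. Both questions seem worth settling.

\appendix

\section{A Policy with the Fewest Modes}\label{app:construction}

We prove Theorem~\ref{thm:modes}(b). Set
\[
m=K\lceil\ell^2\rceil,\qquad N=T-m,\qquad h=\kappa\ell+\sqrt\ell,\qquad q_k=T^{-\eta_k}\quad(k\ge2).
\]
For large $T$, the policy selects branch $k\ge2$ with probability $q_k$, and branch $1$ otherwise. Ties are broken by a fixed order of the arms.

\emph{Branch 1.} For the first $m$ rounds, run UCB with index $\hat\mu_i+\sqrt{2h/n_i}$. Then commit to the most pulled arm. Committing after a short adaptive phase is known to be compatible with optimal regret~\cite{DETC,ZY}.

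\emph{Branch $k\ge2$.} Pull each arm $m/K$ times and rank the arms by sample mean. Independently draw $L\in\{0,\dots,N\}$ with probabilities
\[
\rho(i)=(2N-i)/\Lambda,\qquad\Lambda=3N(N+1)/2 .
\]
Play the arm ranked $k$th for $L$ rounds, and the top-ranked arm afterwards.

\subsection{Efficiency and tails}

We may generate an independent sequence of rewards for each arm in advance. Let $\hat\mu_i(n)$ be the mean of the first $n$ rewards of arm $i$. The events
\[
\mathcal B_i=\{\hat\mu_i(n)+\sqrt{2h/n}<\mu_i\text{ for some }n\le m\}
\]
are independent, and each has probability at most $me^{-h}$.

Suppose that branch 1 commits to arm $k\ge2$. At its last pull within the first $m$ rounds, this arm had at least $\ell^2-1$ earlier samples. Except with negligible probability, its index was then below $\mu_{k-1}$, so all of $\mathcal B_1,\dots,\mathcal B_{k-1}$ occur. The probability of this commitment is therefore at most $T^{-(k-1)\kappa}e^{-\sqrt\ell/2}$ for large $T$.

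Fix $0<\epsilon<\Delta_2$. Outside $\mathcal B_1$, arm $k\ge2$ is chosen with $n\ge1$ earlier samples in the first $m$ rounds only if $n\le2h/(\Delta_k-\epsilon)^2$ or $\hat\mu_k(n)\ge\mu_k+\epsilon$. Hence, in branch 1,
\[
\E n_k\le\frac{2h}{(\Delta_k-\epsilon)^2}+O(1)+m^2e^{-h}+T^{1-\kappa} .
\]
So branch 1 alone is $\kappa$-efficient. The other branches add at most $\sum_kTq_k\le K$ to $\E n_k$, so the whole policy is $\kappa$-efficient too.

Let $p_k$ be the probability of selecting branch 1 and committing to arm $k$. On this event, $|\bar r-\Delta_kT|\le Cm$. We have $p_1\to1$. Applying Eq.~\eqref{eq:image2} to branch 1 alone gives the lower bound in
\begin{equation}
T^{-(k-1)\kappa-o(1)}\le p_k\le T^{-(k-1)\kappa}e^{-\sqrt\ell/2},\qquad k\ge2. \label{eq:pk}
\end{equation}
In branch $k\ge2$, the ranking is correct except with negligible probability. In that case $\bar r=x_0+\Delta_kL$, where $x_0=(m/K)\sum_i\Delta_i$. For $x>\Delta_{k-1}$, it follows that $\Pb(r>xT)$ is at most $\sum_{j\ge k}(p_j+q_j)$ plus a negligible term. This is $O(T^{-\eta_k})$, which proves Eq.~\eqref{eq:tail}.

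\subsection{Derivatives of the density}

By Lemma~\ref{lem:mix},
\[
f_T=\sum_{k=1}^Ku_k+\sum_{k=2}^Kq_kg_k+e .
\]
Here $u_k$ is the contribution of commitment to arm $k$ in branch 1, and
\[
g_k(y)=\sum_{i=0}^N\rho(i)\varphi_T(y-x_0-\Delta_ki)
\]
is the $k$th ramp. The term $e$ corrects for wrong rankings, and $e',e''$ are uniformly negligible.

Put $z_k=(y-\Delta_kT)/\sqrt T$ and $W_k=\{y:|z_k|\le\ell\}$. These windows are disjoint for large $T$. Since $m\ell^3/\sqrt T\to0$, we have, uniformly in $W_k$ and with $z=z_k$,
\begin{equation}
u_k'=-\frac{p_k}T\varphi(z)\big(z+o(1)\big),\qquad u_k''=\frac{p_k}{T^{3/2}}\varphi(z)\big(z^2-1+o(1)\big). \label{eq:u}
\end{equation}
Outside $W_k$, both derivatives are negligible.

To treat the ramps, extend $\rho$ linearly to $\mathcal J=[-\frac12,N+\frac12]$. On this interval $\rho\asymp T^{-1}$ and $\rho'=-1/\Lambda\asymp-T^{-2}$. We use the midpoint bound
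\[
\Big|\sum_{i=0}^NG(i)-\int_{\mathcal J}G\Big|\le\int_{\mathcal J}|G''|
\]
with $G(v)=\rho(v)\varphi_T^{(j)}(y-x_0-\Delta_kv)$ for $j=1,2$. Since $\int|\varphi_T^{(j)}|=O(T^{-j/2})$ for every $j$, the error is $O(T^{-2-j/2})$. Integration by parts then gives
\[
g_k'=R_k+O(T^{-5/2}),\qquad g_k''=R_k'+O(T^{-3}),
\]
where, with $\tilde y=y-x_0$,
\begin{align*}
\Delta_kR_k(y)={}&\rho(-\tfrac12)\,\varphi_T\big(\tilde y+\tfrac12\Delta_k\big)-\rho(N+\tfrac12)\,\varphi_T\big(\tilde y-(N+\tfrac12)\Delta_k\big)\\
&-\frac1\Lambda\int_{\mathcal J}\varphi_T(\tilde y-\Delta_kv)\,dv .
\end{align*}
The three terms are a rise at the origin, a drop at $\Delta_kT$, and a steady downward slope. The integral is at most $1/\Delta_k$, and it is at least $c_0$ when $y\ge0$ and $z_k\le1$. We obtain
\begin{align}
-g_k'&\asymp T^{-2}\big(1+\sqrt T\varphi(z_k)\big)&&\text{if }y\ge w,\ z_k\le1,\label{eq:g1}\\
g_k'&\le CT^{-3/2}\varphi(z_1)-c_0T^{-2}&&\text{if }\tfrac12\le z_1\le\ell,\label{eq:g2}\\
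|g_k''|&\le CT^{-2}\Big[T^{-1}+\sum_{j\in\{1,k\}}(1+|z_j|)\varphi(z_j)\Big]&&\text{for all }y.\label{eq:g3}
\end{align}
For $z_k\ge1$, the point $y$ lies to the right of all the Gaussian centers of $g_k$, so $g_k'<0$. For $z_k\ge\ell$, both $g_k'$ and $g_k''$ are negligible.

\subsection{Counting the modes}

Since $0\le\bar r\le\Delta_KT$, Eq.~\eqref{eq:mix} gives $f_T'>0$ for $y<0$ and $f_T'<0$ for $y>\Delta_KT$.

For $w\le y\le\Delta_KT$, every ramp is decreasing, and $q_Kg_K'\le-c_0q_KT^{-2}$ dominates all negligible terms. Also, $u_k'<0$ on the part $z_k\ge1/2$ of $W_k$. On the part $z_1\ge1/2$ of $W_1$, Eqs.~\eqref{eq:u} and~\eqref{eq:g2} give $f_T'<0$, because $u_1'\le-c_0\varphi(z_1)/T$ dominates the rise of the ramps. Thus $f_T'<0$ at every $y\ge0$ outside the sets $\{-\ell\le z_k<1/2\}$.

Fix one of these sets, write $z=z_k$, and define $H$ by $f_T'=u_k'-H$. Put $q_1=q_2$, and recall that $q_k$ is nonincreasing. Equations~\eqref{eq:g1} and~\eqref{eq:g3} give
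\begin{align}
H&\asymp q_kT^{-2}\big(1+\sqrt T\varphi(z)\big)&&(k\ge2),\label{eq:H1}\\
|H'|&\le Cq_kT^{-2}\big[T^{-1}+(1+|z|)\varphi(z)\big]&&(k\ge1).\label{eq:H2}
\end{align}

\emph{Case $k\notin F$.} By Eq.~\eqref{eq:pk}, $p_k\le q_kT^{-1/2}e^{-\sqrt\ell/2}$. Hence
\[
|u_k'|\le C\ell e^{-\sqrt\ell/2}q_kT^{-3/2}\varphi(z)=o(H),
\]
and $f_T'<0$ throughout the set. There is no mode.

\emph{Case $k\in F$.} Now $p_k/(q_kT^{-1/2})\to\infty$. For $|z|\le1/2$, Eqs.~\eqref{eq:u} and~\eqref{eq:H2} give $f_T''<0$.

We also have $f_T'>0$ for $-2\le z\le-1/2$. For $k=1$ this is because $y<0$. For $k\ge2$ it is because $u_k'\ge c_0p_k/T\gg q_kT^{-3/2}$, which dominates $H$. Since $f_T'<0$ at $z=1/2$, there is exactly one mode in $-2\le z\le1/2$.

It remains to exclude a mode in $-\ell\le z\le-2$ when $k\ge2$. At a critical point there, $u_k'=H\ge c_0q_kT^{-2}$. Equation~\eqref{eq:u} then gives the two bounds
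\[
u_k''\ge c_0p_kT^{-3/2}z^2\varphi(z),\qquad u_k''\ge c_0T^{-1/2}u_k'\ge c_0q_kT^{-5/2}.
\]
The first dominates the second term of Eq.~\eqref{eq:H2}, and the second dominates its first term. So $f_T''>0$, and the critical point is a strict minimum.

There are therefore exactly $|F|$ modes. \qed

\section{Convexity of the Action}\label{app:convex}

\subsection{Proof of Theorem~\ref{thm:convex}(a)}

Assume that $\E_\mu r\le\sqrt T/10$, and let $S(y)=\Pb_\mu(r>y)$. Equation~\eqref{eq:r} gives $S(0)\ge1/2$ and $S(3\sqrt T)\le1/10+\Psi(2)\le1/8$.

The survival function of a log-concave density is log-concave~\cite{Prekopa}. With $\theta=\Delta_2\sqrt T/6\ge1$, it follows that
\[
S(\Delta_2T/2)\le S(3\sqrt T)^\theta S(0)^{1-\theta}\le\tfrac12\,4^{-\theta}.
\]
The left side is the $\mu$-probability of $A=\{\sum_tx^t<T(\mu_1-\Delta_2/2)\}$. Since $\nu_*=\mu_2$, we have $\Pb_\nu(A)\ge1-\Psi(3)\ge0.99$. Equation~\eqref{eq:kl} gives
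\[
\tfrac12d^2\,\E_\nu n_1\ge0.99(\theta\log4+\log2)-\log2\ge1.36\,\theta .
\]
Arm 1 has gap $d-\Delta_2$ in $\nu$, and $(d-\Delta_2)/d^2\ge2/(9\Delta_2)$. Hence $\E_\nu r\ge2.72\cdot\frac29\cdot\frac16\sqrt T\ge\sqrt T/10$. For the last assertion, choose $d$ so that $\nu$ has distinct coordinates. \qed

\subsection{Proof of Theorem~\ref{thm:convex}(b)}

We need a discrete version of the Brascamp--Lieb variance bound.

\begin{lemma}\label{lem:var}
Let $X$ take values in $\{0,\dots,N\}$ with probabilities $p(i)\propto e^{-ai^2+bi}$, where $a>0$ and $b\in\mathbb R$. Then $\Var X\le1+1/(2a)$.
\end{lemma}

\begin{proof}
For $0\le i<N$, put $s_i=\sum_{j\le i}(\E X-j)p(j)\ge0$ and $\lambda_i=p(i+1)/p(i)$. Put $\lambda_N=0$. Summation by parts gives
\[
\operatorname{Cov}(X,g(X))=\sum_{i<N}s_i\,[g(i+1)-g(i)]
\]
for every function $g$. In particular, $\Var X=\sum_is_i$.

Take $g(i)=-\lambda_i$. Then $g(i+1)-g(i)\ge(1-e^{-2a})\lambda_i$, while a direct calculation gives $\operatorname{Cov}(X,g(X))=1-(1+\E X)p(0)\le1$. Hence $\sum_is_i\lambda_i\le1/(1-e^{-2a})$. Applying this to $N-X$ gives the same bound for $\sum_is_i/\lambda_i$. Since $\lambda_i+1/\lambda_i\ge2$, we conclude that $\Var X\le1/(1-e^{-2a})\le1+1/(2a)$.
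\end{proof}

We may assume that $\omega_T\le T^{1/4}$. Pull each arm $M=\lceil\omega_T\sqrt T\rceil$ times and rank the arms. Put $N=T-KM$, and independently draw $L\in\{0,\dots,N\}$ with probabilities proportional to $\exp(-i/\sqrt T-i^2/T^{3/2})$. Play the bottom-ranked arm for $L$ rounds, and the top-ranked arm afterwards.

The ranking is wrong with probability at most $Ce^{-c_0M}$. Comparison with a geometric law gives $\E L\le\sqrt T$. Hence $\E r=O(\omega_T\sqrt T)$.

Differentiating Eq.~\eqref{eq:mix} twice gives
\[
(\log f_T)''(y)=T^{-2}\big[\Var(\bar r\mid r=y)-T\big].
\]
If the ranking is correct, then $\bar r=x_0+\Delta_KL$ with $x_0=M\sum_i\Delta_i$. Given a correct ranking and $r=y$, the law of $L$ has the form in Lemma~\ref{lem:var}, with $a=\Delta_K^2/(2T)+T^{-3/2}$. The conditional variance of $\bar r$ is then at most
\[
\Delta_K^2+\frac{T}{1+2/(\Delta_K^2\sqrt T)}\le T-c_0\sqrt T .
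\]

For any ranking, $\bar r\in[x_0,x_0+\Delta_KN]$. Let $y'$ be a point of the form $x_0+\Delta_Ki$, $0\le i\le N$, nearest to $y$. Then $\varphi_T(y-\bar r)\le2\varphi_T(y-y')$ for large $T$. Each value of $L$ has probability at least $e^{-2\sqrt T}/(T+1)$. So, given $r=y$, a wrong ranking has probability at most $CTe^{2\sqrt T-c_0M}$, which is negligible uniformly in $y$.

Since $0\le\bar r\le\Delta_KT$, wrong rankings add only a negligible amount to the conditional variance. Thus $(\log f_T)''<0$ everywhere for large $T$. \qed

\section{Asymptotics of UCB}\label{app:ucb}

We prove Theorem~\ref{thm:ucb}. Generate the rewards $x_{i,1},x_{i,2},\dots$ of each arm in advance, with running means $\hat\mu_i(n)$. Fix $k\ge2$ and a small $\epsilon>0$. For $i<k$, put $\delta_i=\mu_i-\mu_k$ and $Y_i=\mu_k-x_{i,1}$. Define
\[
\mathcal E=\{Y_i>b_{\epsilon T}\text{ for all }i<k\}.
\]
On $\mathcal E$, define the real number $\tau_i$ by $b_{\tau_i}=Y_i$. Let $I$ be the index minimizing $Y_i$, and put $Y=Y_I$ and $\tau=\tau_I$.

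For fixed $u>0$, we have $b_{uT}^2-b_T^2=2\kappa\log u$. Hence $\Psi(b_{uT}+\delta_i)\sim u^{-\kappa}\Psi(b_T+\delta_i)$, and
\begin{equation}
\Pb(\mathcal E)\sim\epsilon^{-(k-1)\kappa}A_k. \label{eq:PE}
\end{equation}
Given $\mathcal E$, the variables $\tau_i/T$ converge in law to independent variables with tail $(u/\epsilon)^{-\kappa}$ for $u\ge\epsilon$. So $I$ and $\tau/T$ are asymptotically independent, $I$ is asymptotically uniform, and
\begin{equation}
\Pb(\tau>uT\mid\mathcal E)\to(u/\epsilon)^{-(k-1)\kappa},\qquad u\ge\epsilon. \label{eq:pareto}
\end{equation}

\subsection{Large regret requires poor first rewards}

Fix $x'>\Delta_{k-1}$. We claim that, for small enough $\epsilon$,
\begin{equation}
\Pb(\bar r>x'T,\ \mathcal E^c)=o(A_k). \label{eq:loc}
\end{equation}
If $\bar r>x'T$ and $\epsilon$ is small, some arm $a\ge k$ is pulled at least $3\epsilon T$ times. At its last pull, both its count and the time are at least $2\epsilon T$. Except with negligible probability, its index is then at most $\mu_k+T^{-1/4}$. So each $i<k$ has some $n\ge1$ with
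\[
\hat\mu_i(n)+b_{2\epsilon T}/\sqrt n\le\mu_k+T^{-1/4}.
\]
For $n=1$, this implies $Y_i>b_{\epsilon T}$ when $T$ is large.

For $n\ge2$, its probability is at most $\Psi(b_{\epsilon T}+\delta_i+\delta_i\sqrt n/5)$, because $\frac45\sqrt2>1$. The inequality $\Psi(y+s)\le e^{-ys}\Psi(y)$ for $y,s\ge0$ shows that the sum over $n\ge2$ is $o(\Psi(b_{\epsilon T}+\delta_i))$. Independence of the arms and Eq.~\eqref{eq:PE} now give Eq.~\eqref{eq:loc}.

\subsection{The trajectory after poor first rewards}

Let $\mathcal G$ be the event that, for all $n\ge1$,
\begin{align*}
|\hat\mu_a(n)-\mu_a|&\le b_T/(5\sqrt n)+1/\ell&&(a\ge k),\\
\Big|\sum_{j=2}^n(x_{i,j}-\mu_i)\Big|&\le b_T\sqrt n/5+n/\ell&&(i<k).
\end{align*}
It is independent of $(Y_i)_{i<k}$. A union bound gives
\[
\Pb(\mathcal G^c)\le2K\sum_{n\ge1}e^{-b_T^2/50-n/(2\ell^2)}\to0 .
\]
On $\mathcal G$, for large $T$ and $t\le T$:
\begin{enumerate}
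\item[(i)] $B_k^t\ge\mu_k-b_T/5-1/\ell$ always, and $B_k^t\ge\mu_k-1/\ell$ once $t\ge T^{1/4}$;
\item[(ii)] an arm $a\ge k$ with at least $\ell^4$ samples has index at most $\mu_a+2/\ell$.
\end{enumerate}
It follows that the arms $a>k$ are pulled $O(T^{1/4})$ times in total.

Now work on $\mathcal E\cap\mathcal G$. Until its second pull, an arm $i<k$ has index $\mu_k-Y_i+b_t$. The first of these arms to be pulled again is therefore $I$. Let $t_*$ be the number of rounds preceding that pull, with $t_*=\infty$ if it does not occur within the horizon.

For $t\le T^{1/4}$, the index of $I$ is at most $\mu_k-b_{\epsilon T}+b_T/2$, which is below $B_k^t$ by (i). Hence, by (i) again, $t_*<\infty$ implies $b_{t_*}\ge Y-1/\ell$. Conversely, once $b_t>Y+2/\ell$, fact (ii) shows that at most $K\ell^4$ further rounds can pass without a second pull of $I$. For $t\le T$, the relation $|b_t-b_\tau|\le2/\ell$ forces $t/\tau=1+O(\ell^{-1/2})$. We conclude that
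\[
\min(t_*,T)=\min(\tau,T)+o(T),
\]
and that $t_*=\infty$ whenever $\tau>(1+\delta)T$, for any fixed $\delta>0$ and large $T$.

Suppose that $t_*<\infty$. Then $Y\le b_T+1/\ell$, and $b_t=b_T-o(1)$ for $t_*\le t\le T$. With $n\ge2$ samples, arm $I$ has index at least
\[
\mu_I-\frac1\ell+\frac{(b_t-b_T/5)\sqrt n-Y-\delta_I}{n}\ge\mu_I-\frac1\ell ,
\]
again because $\frac45\sqrt2>1$. The other arms $i<k$ have index at most $\mu_k+b_T-b_{\epsilon T}=\mu_k+o(1)$, so they are never pulled again. By (ii), the arms $a\ge k$ receive at most $K\ell^4$ further pulls.

Thus, uniformly on $\mathcal E\cap\mathcal G$,
\begin{align}
\bar r/T&=\Delta_I+(\Delta_k-\Delta_I)\min(\tau/T,1)+o(1),\label{eq:traj}\\
\bar r&=\Delta_kT+O(T^{1/4})\qquad\text{if }\tau>(1+\delta)T.\label{eq:locked}
\end{align}

\subsection{Completion of the proof}

For (b), choose $x'\in(\Delta_{k-1},x)$ and put $v_i=(x-\Delta_i)/(\Delta_k-\Delta_i)\in(0,1)$. Take $\epsilon<\min_iv_i$ small enough for Eq.~\eqref{eq:loc}. Except with negligible probability, $|r-\bar r|\le T^{3/4}$. Equations~\eqref{eq:PE}--\eqref{eq:traj} then give
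\[
\Pb(r>xT)\sim\frac{\Pb(\mathcal E)}{k-1}\sum_{i<k}(v_i/\epsilon)^{-(k-1)\kappa}\sim\frac{A_k}{k-1}\sum_{i<k}v_i^{-(k-1)\kappa}.
\]

This probability is of the same order as $\Pb(\mathcal E)$. Hence, given $r>xT$, the event $\mathcal E\cap\mathcal G$ has probability tending to one, and the variables $\tau_i/T\ge\epsilon$ are tight. Therefore $Y_i=b_T+o(1)$ in conditional probability. Together with the trajectory described above, this proves (c).

For (a), use Eq.~\eqref{eq:mix} at $y=\Delta_kT+z\sqrt T$, and note that $\sqrt T\varphi_T\le1$. Take any $x'\in(\Delta_{k-1},\Delta_k)$. The event $\bar r\le x'T$ contributes a negligible amount to $\sqrt Tf_T(y)$. By Eqs.~\eqref{eq:PE} and~\eqref{eq:loc}, the remaining outcomes outside $\mathcal E\cap\mathcal G$ contribute $o(A_k)$.

On $\mathcal E\cap\mathcal G$, the quantity $\sqrt T\varphi_T(y-\bar r)$ equals $\varphi(z)+o(1)$ if $\tau>(1+\delta)T$, by Eq.~\eqref{eq:locked}. It is $o(1)$ if $\tau<(1-\delta)T$, by Eq.~\eqref{eq:traj}. By Eq.~\eqref{eq:pareto}, the intermediate range has limiting conditional probability $O(\delta)$. Letting $T\to\infty$ and then $\delta\to0$ gives $\sqrt Tf_T(y)/A_k\to\varphi(z)$, uniformly over bounded $z$.

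For $k=1$, facts (i) and (ii) still hold on $\mathcal G$ and give $\bar r=O(T^{1/4})$, so the same limit holds with $A_1=1$. Finally, locally uniform convergence to $\varphi$ yields a local maximum at $z=o(1)$. \qed

\end{document}
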